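\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Ga}{\mathbb G_a}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sH}{\mathsf H}
\newcommand{\fa}{\mathfrak a}
\DeclareMathOperator{\Tot}{Tot}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\lcm}{lcm}

\title{Least Multipliers for Two-Hidden-Layer ReLU Maxima\\ with a Pairwise First Layer}
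\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study integer ReLU networks with two hidden layers in which every
first-layer neuron reads at most two inputs. For each $n\ge4$ we determine
the least positive integer $R_n$ such that $R_n\max(x_1,\ldots,x_n)$ has
such a representation:
\[
 R_n=2^{\lfloor\log_2(n-1)\rfloor-1}
 \prod_{\substack{3\le p\le n-3\\ p\text{ prime}}}
 p^{\max\{1,\lfloor\log_p(n-4)\rfloor\}}.
\]
The primes that must be inverted are therefore exactly those up to $n-3$.
In particular $R_6=R_7=6$, although multiplier two suffices for six inputs
with a general first layer. The constructions come from cubical fillings of
a truncated logarithm. We also prove that the coning index of the
coordinate-facet complex of the $d$-simplex, previously computed for $d=6$,
is $\lcm(1,\ldots,d-3)$ for all $d\ge4$. Squaring the coordinates detects
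the necessary primes, and the homology of dilations detects odd prime
powers. No computer calculation is used.
\end{abstract}

\section{Introduction}

Two hidden ReLU layers compute the maximum of any number of inputs with
rational weights \cite[Theorem 1]{brunck}, but of at most four inputs with
integer weights \cite{hhl}. The gap is measured by the least multiple of
the maximum that has an integer network. Cheng \cite{cheng} proved that
this multiple is two for six inputs, and two or six for seven. That argument
starts from chains whose edges are parallel to edges of the simplex. These
correspond to first-layer neurons that compare two inputs. It reaches its
multipliers by adjoining a few other directions, and it shows that one
large finite dictionary of comparison gates cannot avoid a factor three.

What is the least multiplier if no direction is adjoined, but every gate
built on comparisons is allowed? This class of networks contains the
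explicit identities of \cite{hexagon,ruess,wangbasu}. We answer the question
for every number of inputs.

\subsection{Model and principal results}

Write $\sigma(t)=\max(0,t)$, $M_n(x)=\max(x_1,\ldots,x_n)$, and
$L_k=\lcm(1,\ldots,k)$. A \emph{pairwise network} is a function
$a^{\mathsf T}\sigma(B\sigma(Ax))$ in which each row of $A$ has at most two
nonzero entries. The widths and the sizes of the weights are unrestricted.
Biases would make no difference, since the limit of $F(tx)/t$ as
$t\to\infty$ removes them.

The integers $m$ for which $mM_n$ is an integer pairwise network form an
ideal $R_n\Z$, with $R_n\ge0$. We have $R_3=1$, and repeating an input gives
$R_{n-1}\mid R_n$. The letter $p$ always denotes a prime.

\begin{theorem}[Pairwise multipliers]\label{thm:main}
For every $n\ge4$,
\[
 R_n=2^{\lfloor\log_2(n-1)\rfloor-1}
 \prod_{3\le p\le n-3}p^{\max\{1,\lfloor\log_p(n-4)\rfloor\}}.
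\]
\end{theorem}

Thus a prime $p$ first appears at $p+3$ inputs, a higher power $p^a$ of an
odd prime at $p^a+4$ inputs, and $2^a$ at $2^{a+1}+1$ inputs. The prime
number theorem gives $\log R_n\sim n$. The first values are
\begin{center}
\begin{tabular}{@{}cccccccccccc@{}}
\toprule
$n$&4&5&6&7&8&9&10&11&12&13&14\\
\midrule
$R_n$&1&2&6&6&30&60&420&420&420&1260&13860\\
\bottomrule
\end{tabular}
\end{center}

The basic construction gives the multiplier $L_{n-3}$, the common
denominator of the first $n-3$ terms of the logarithm. It is optimal as long
as all boundaries are kept in coordinate facets. In the notation recalled in
Section~\ref{sec:prelim}, this has the following form.

\begin{theorem}[Coordinate-facet index]\label{thm:index}
Let $|V|=n\ge5$, and allow any set of nonzero lattice directions containing
the roots. The cycles of $\mathcal A=\sum_{v\in V}C(V\setminus v)$ satisfy
\[
 \rho Z_{n-3}(\mathcal A;\Z)=L_{n-4}\,\Z\,d\Delta_V.
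\]
\end{theorem}

Two further constructions lower $L_{n-3}$ to $R_n$. One uses reflection,
and the other combines dilations with hyperplanes that are not coordinate
facets. Three lower bounds then show that nothing more can be saved.

\subsection{Comparison with prior constructions}

Let $E_{n-1}$ be the least multiplier for $M_n$ with an unrestricted first
layer, so that $E_{n-1}\mid R_n$. The combinatorial construction of
\cite{brunck} divides by $n!$. Tallavarjula and Rastegar proved
$E_d\mid d!$, as reported in \cite{cheng}. The lower bound of \cite{ahm}
forces the primes $p<\sqrt n$. Theorem~\ref{thm:main} replaces the factorial
upper bounds by an exponential one and, for pairwise networks, matches it
exactly.

The value $R_6=6$ shows that the denominator six in Myrisiotis's hexagon
identity \cite{hexagon} is optimal among all pairwise identities. Since
$E_5=2$ \cite[Theorem 1.1]{cheng}, the restriction on the first layer has a
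real arithmetic cost. The value $R_7=6$ shows that the three extra
directions used for $6M_7$ in \cite{cheng} can be avoided. It also extends
the divisibility by three in \cite[Theorem 7.1]{cheng} from a finite
dictionary to all pair-max gates. The case $n=7$ of Theorem~\ref{thm:index}
is \cite[Theorem 4.1]{cheng}, proved there with computer certificates.

\begin{corollary}[Localization]
Let $n\ge4$ and let $R\subseteq\Q$ be a subring. Then $M_n$ is a pairwise
network over $R$ if and only if every prime $p\le n-3$ is a unit of $R$.
\end{corollary}

\begin{proof}
Clearing denominators layer by layer gives an integer multiplier that is a
unit of $R$. Conversely, if $R_n$ is a unit, divide the output weights by it.
\end{proof}

The cubical complex, coning and doubling are due to Brunck et al.\
\cite{brunck}. We take \v Cech descent, reflection, dilation at all scales,
and the integral passage between chains and networks from \cite{cheng},
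which credits the face operators to Zimmermann and Myrisiotis. Invariants
that become additive modulo $p$ go back to \cite{hhl,ahm}. Our \v Cech
complexes are those of FI-homology \cite{ce}. The use of a filtered cobar
complex was suggested by derived binomial rings \cite{ksz}.

\subsection{Organization and verification}

Section~\ref{sec:prelim} introduces the filtered complexes.
Section~\ref{sec:log} proves Theorem~\ref{thm:index}, and
Section~\ref{sec:upper} completes the upper bounds.
Section~\ref{sec:direct} gives the lower bounds for primes and for powers of
two; of the earlier material it needs only Lemma~\ref{lem:reduce}.
Section~\ref{sec:powers} treats odd prime powers and proves
Theorem~\ref{thm:main}. The quoted results are stated before they are used.

\section{Root chains and their weight filtration}\label{sec:prelim}

\subsection{Networks and cubical chains}

\begin{lemma}[Reduction to comparisons]\label{lem:reduce}
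We have $R_n\mid m$ if and only if
\begin{equation}\label{eq:gates}
 mM_n=a_0x_1+\sum_i a_i\sigma(h_i),
\end{equation}
where the $a_i$ are integers and each $h_i$ is an integer combination of the
functions $\sigma(x_j-x_k)$.
\end{lemma}

\begin{proof}
Such a sum is a pairwise network, because $t=\sigma(t)-\sigma(-t)$.
Conversely, take the directional derivative of a pairwise network at
$(1,\ldots,1)$. This fixes $M_n$. In either layer, a neuron whose argument is
nonzero at that point becomes its linear or its zero branch. The remaining
first-layer rows are multiples of differences $x_j-x_k$. The remaining
second-layer arguments are invariant under translation along
$(1,\ldots,1)$. Rewriting linear terms by $t=\sigma(t)-\sigma(-t)$ gives
\eqref{eq:gates}.
\end{proof}

Put $V=\{1,\ldots,n\}$. For $S\subseteq V$, let $\Gamma_S$ be the lattice of
integer vectors supported in $S$ with coordinate sum zero. Let $T_S$ be its
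set of roots $r_{ij}=e_j-e_i$, $i<j$. The cubical complex is the Koszul
algebra
\[
 C(S)=\Z[\Gamma_S]\otimes\Lambda\Z^{T_S},\qquad d[t]=z^t-1.
\]
The generator $z^\gamma[t_1]\cdots[t_r]$ is the cube
$\gamma+\sum_i[0,t_i]$. Its \emph{span} is the linear span of
$\gamma,t_1,\ldots,t_r$, and it is \emph{nondegenerate} if these vectors are
independent. The augmentation $\epsilon$ sets $z=1$, and $I$ is the
augmentation ideal of the group ring. Put
\[
 W(S)=\ker(\Z^{T_S}\to\Gamma_S),\qquad
 \tau_{ijk}=[r_{ij}]+[r_{jk}]-[r_{ik}].
\]
Larger direction sets occur only in Lemma~\ref{lem:normal} and
Theorem~\ref{thm:index}.

Let $P_k$ be the rational vector space of oriented rational $k$-polytopes
under Minkowski addition, modulo translations and smaller dimensions,
summed over all $k$-dimensional direction spaces. Its boundary $d$ takes
the sum of the facets. In particular, $P_1$ is the direct sum of all
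rational lines. The coning map $\rho:C_r\to P_{r+1}$ kills degenerate cubes.
It sends any other cube to its convex hull with the origin, oriented by
$t_1\wedge\cdots\wedge t_r\wedge\gamma$. Write $\Delta_S$ for the class of
the oriented simplex on $S$. We quote four facts.

\begin{enumerate}
\item[(Q1)] In degrees at least two, $d\rho=\rho d$. On the summand of $P_k$
belonging to one direction space, $d$ is injective if $k\ge2$
\cite[Lemmas 9 and 3]{brunck}.
\item[(Q2)] As a complex of $\Z[\Gamma_S]$-modules,
$C(S)\cong K_0\otimes\Lambda W(S)$, where $K_0$ is the Koszul resolution of
$\Z$ on a lattice basis. Augmentation identifies $H_rC(S)$ with
$\Lambda^rW(S)$ \cite[Lemma 2.1 and its proof]{cheng}.
\item[(Q3)] If $R_n\mid m$, then $m\Delta_V\in\rho C_{n-2}(V)$. If this
inclusion holds and $R_{n-1}\mid m$, then $R_n\mid m$.
\item[(Q4)] For a nonzero integer $k$, let $\psi_k$ be the chain algebra map
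with $z^\gamma\mapsto z^{k\gamma}$ and
$[t]\mapsto\frac{z^{kt}-1}{z^t-1}[t]$. Then $\rho\psi_k=k\rho$.
\end{enumerate}

The first half of (Q3) is the normal form with prescribed directions
\cite[Lemma 3.3]{cheng}, applied to \eqref{eq:gates}. The second is
\cite[Corollary 3.2]{cheng}. The network built there consists of the cones
of the given chain, their faces, and networks for faces of the simplex, so
it is pairwise. Fact (Q4) is dilation and subdivision for $k>0$. For $k=-1$
it follows from $[-P]=(-1)^{\dim P+1}[P]$
\cite[proof of Lemma 2.2]{cheng}.

In degree one, the base of a cone contributes to its boundary. Reading
$[t]$ as the vector $t$ in its own line, we have
\begin{equation}\label{eq:degree-one}
 d\rho u=\rho du-\epsilon u\qquad(u\in C_1).
\end{equation}

\subsection{Weights and the vertex complex}

Define the \emph{weight filtration} by $F^jC_r=I^{\max(j-r,0)}C_r$. The
associated graded algebra is $\Sym\Gamma_S\otimes\Lambda\Z^{T_S}$, and
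$\psi_k$ acts on $\gr^j$ by $k^j$. We write $y_j-y_i$ for the leading term of
$z^{r_{ij}}-1$.

\begin{lemma}[Filtered homology]\label{lem:filtered}
The group $H_r(F^jC(S))$ is zero for $r<j$ and is $\Lambda^rW(S)$ for
$r\ge j$. The only homology of $\gr^jC(S)$ is $\Lambda^jW(S)$, in degree $j$.
\end{lemma}

\begin{proof}
By (Q2), $F^jC=\bigoplus_iF^{j-i}K_0\otimes\Lambda^iW$. The graded pieces of
$K_0$ of positive weight are exact, being strands of the Koszul complex of
a polynomial ring. Since $K_0$ resolves $\Z$, the subcomplex $F^kK_0$ is
acyclic for $k\ge1$.
\end{proof}

A \emph{flat} is a subspace spanned by roots. Flats correspond to partitions
of the label set. Let $\Omega(S)$ be the Orlik--Solomon algebra of $T_S$
\cite[Chapter 3]{ot}, with generators $\omega_t$ and derivation
$d\omega_t=1$. It is the direct sum of free abelian groups $\Omega[U]$, one
for each flat $U$. The summand $\Omega[U]$ is spanned by the products over
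root bases of $U$ and does not depend on $S$. If $U\ne0$, then $d$ is split
injective on $\Omega[U]$: multiplication by $\omega_t$, for any root
$t\in U$, is a left inverse.

For a fixed prime $p$, define the \emph{vertex complex} by
\[
 \cO_r(S)=\Omega_r(S)\otimes I^r\subseteq
 \Omega(S)\otimes\Z_p[\Gamma_S\otimes\Z_{(p)}],\qquad
 F^j\cO_r=\Omega_r\otimes I^{\max(r,j)}.
\]
The differential acts on the first factor. The dilations $\psi_k$, now for
$0\ne k\in\Z_{(p)}$, act on the second. Allowing exponents in $\Z_{(p)}$ does
not change the quotients by powers of $I$, so
$\gr^j\cO=\Omega_{\le j}\otimes\Sym^j(\Gamma_S\otimes\Z_p)$. The algebra map
\[
 \nu:C\to\cO,\qquad [t]\longmapsto\omega_t\otimes(z^t-1),
\]
respects boundaries, weights and dilations.

\subsection{\v Cech totalization and the cobar complex}

For a functor $X$ from subsets of a finite ordered set $A$ to complexes, put
\[
 \Tot_AX=\bigoplus_{S\subseteq A}X(S)\bigl[\,|A\setminus S|\,\bigr],
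 \qquad (\delta u)_S=\sum_i(-1)^iu_{S\setminus s_i},
\]
where $S=\{s_0<s_1<\cdots\}$ and brackets raise degrees. The differential
$D$ combines $d$ and $\delta$ with the usual signs. \emph{Row $r$} is the
part formed from $X_r$. A functor is \emph{induced from $A_0$} if it is
constant on the sets containing $A_0$ and zero elsewhere. Its totalization
is acyclic if $A_0\ne A$, and is concentrated at $S=A$ otherwise. Direct sums
of such functors are called \emph{induced}.

Let $\cB=\bigoplus_{s\ge1}\cB^s$ be the normalized cobar complex of the
multiplicative group over $\Z_p$. Thus $\cB^s$ consists of the Laurent
polynomials in $s$ variables that vanish when any variable is one, and the
coboundary of $g$ is $g(t)+g(t')-g(tt')$. Filter by the order of vanishing at
the identity. Then $\gr\cB$ is the corresponding complex for the additive
group $\Ga$. For odd $p$,
\begin{equation}\label{eq:Ga}
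 H^*(\Ga,\F_p)=\Lambda(\alpha_0,\alpha_1,\ldots)\otimes
 \F_p[\beta_1,\beta_2,\ldots]
\end{equation}
by \cite[Theorem 4.1]{cpsk}. Both $\alpha_i$ and $\beta_i$ have weight $p^i$.
They are represented by $t^{p^i}$ and
$\Phi(t^{p^{i-1}},t'^{\,p^{i-1}})$, where
$\Phi(X,Y)=((X+Y)^p-X^p-Y^p)/p$ is Lazard's cocycle \cite{lazard}.

\begin{lemma}[Comparison with row zero]\label{lem:rows}
\leavevmode
\begin{enumerate}
\item[(a)] The quotient of $\Tot_V\gr^j\cO$ by row zero has no homology above
degree $j$, over $\Z_p$ or $\F_p$.
\item[(b)] For $N\le n$, the complex $\Tot_V(\cO_0/F^N)$ is quasi-isomorphic
to $\cB/F^N$, with $\cB^s$ in degree $n-1-s$. This respects weights and
dilations.
\item[(c)] For $n\ge4$, the maps $W[1]\to\gr^1C\to\cO/F^2$ induce
quasi-isomorphisms on $\Tot_V$ over $\Z_p$. The common homology is $\Z_p$, in
degree $n-2$, generated by $(\tau_S)_{|S|=3}$.
\end{enumerate}
\end{lemma}

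We write $\kappa$ for the coefficient of the generator in (c).

\begin{proof}
For a flat $U\ne0$, choose a label $a$ in its support. The monomials in the
$y_v-y_a$ show that $\Omega[U]\otimes\Sym^j\Gamma_S$ is induced. Only rows
$r\le j$ occur, which proves (a).

For (b), consider the cobar complex of the action $z_v\mapsto tz_v$ on
$\Z_p[z_v^{\pm1}:v\in S]$. Its associated graded complex computes the
cohomology of $\Ga$ acting on $\Z_p[y_v:v\in S]$ by simultaneous translation.
For $S\ne\varnothing$ this module is $\Sym\Gamma_S$ tensored with the regular
representation, so the complex resolves $\Sym\Gamma_S$. For $S=\varnothing$
there is the extra summand $\cB$. In weights below $n$, all terms of the
graded complex are induced from proper subsets of $V$, so its totalization
is acyclic. The connecting map from the extra summand is therefore the
required quasi-isomorphism.

In (c), weight zero is a constant functor. The first rows of $\gr^1C$ and
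$\gr^1\cO$ are induced from sets of size at most three, so both complexes
reduce to their common row zero. Apply (b) and Lemma~\ref{lem:filtered}. The
family $(\tau_S)$ is a primitive cycle in the top degree of $\Tot_VW[1]$,
hence a generator.
\end{proof}

\section{The logarithm and the exact coordinate-facet index}\label{sec:log}

A \emph{descent of length $k$} is a family $u_S\in C_{|S|-2}(S)$, indexed by
the sets $S\subseteq V$ with $2\le|S|\le k$, such that $u_{ij}\in I$ and
$du_S=(\delta u)_S$ for $|S|\ge3$. For $k=n$ it gives a cycle of degree $n-2$
in $\Tot_VC$. The next lemma extends \cite[Lemma 4.2]{cheng}.

\begin{lemma}[Normalization]\label{lem:normal}
Allow any direction set containing the roots. A descent of length $k\ge4$ has
an integer \emph{multiplier} $m$ such that $\rho u_S=m\Delta_S$ for
$4\le|S|\le k$. There is a root descent with the same length and multiplier.
A root descent of length $n$ has $\kappa(u)=-m$.
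\end{lemma}

\begin{proof}
Choose $v_{ij}\in C_1(\{i,j\})$ with $dv_{ij}=u_{ij}$. On triples,
$u'=u-\delta v$ is closed. On four-element sets, $\delta u'=\delta u$ is a
boundary, so $\delta\epsilon u'=0$. Consequently no direction with
three-element support occurs in $\epsilon u'$. The coefficient of a direction
supported on $\{i,j\}$ is independent of the third label, apart from the sign
in $\delta$. Thus $\epsilon u'=\delta w$, where $w_{ij}$ is a combination of
directions in $\Gamma_{\{i,j\}}$ with some vector sum $-m_{ij}r_{ij}$.
Closedness of $u'$ makes all $m_{ij}$ equal to one integer $m$. Changing the
$v_{ij}$ by cycles, we obtain $\epsilon u'=-m\tau$.

Now \eqref{eq:degree-one} gives $d\rho u'_S=m\,d\Delta_S$ on triples.
Induction with (Q1) gives $\rho u_S=m\Delta_S$ on larger sets. Replacing each
extra direction by a root path within its support defines a chain retraction
onto the root complex, and it preserves the equation $\epsilon u'=-m\tau$.
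That equation also computes $\kappa$.
\end{proof}

\begin{proposition}[Logarithmic descent]\label{prop:log}
Let $n\ge4$ and $N\ge2$. Suppose $g\in\Z[z^{\pm1}]$ agrees with $m\log z$
modulo $(z-1)^N$. Then $u_{ij}=g(z^{r_{ij}})$ extends to a root descent of
length $\min(n,N+2)$ and multiplier $m$, with $u_S\in F^N$ for $|S|\ge3$.
Consequently $R_n\mid L_{n-3}$.
\end{proposition}

\begin{proof}
The functional equation of the logarithm gives $(\delta u)_S\in I^N$ on
triples. Inductively, $(\delta u)_S$ is a cycle of degree $|S|-3<N$ in
$F^NC(S)$, and Lemma~\ref{lem:filtered} fills it in $F^NC(S)$. In the
preceding proof we then have $\epsilon u_S=0$ on triples and
$\epsilon v_{ij}=m[r_{ij}]$, so the multiplier is $m$. For the last assertion,
take $N=n-2$ and
\[
 g=L_{n-3}\sum_{k=1}^{n-3}\frac{(-1)^{k-1}}{k}(z-1)^k,
\]
and apply (Q3) inductively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
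Proposition~\ref{prop:log} gives a descent of length $n-1$ and multiplier
$L_{n-4}$. The cycle $(\delta u)_V$ has coning image $L_{n-4}\,d\Delta_V$.

Conversely, let $x\in Z_{n-3}(\mathcal A)$. Every cube spans a functor induced
from its support, so the rows are exact under $\delta$ at proper subsets of
$V$. We can therefore write $x=(\delta u)_V$ and solve $du=\delta u$
successively down to pairs. The numbers $\epsilon u_{ij}$ form a cocycle, and
subtracting them arranges $u_{ij}\in I$. We obtain a descent of some
multiplier $m$, and $\rho x=m\,d\Delta_V$.

Pass to a root descent and restrict it to one facet, which has $n-1$ labels.
For any prime $p$, apply Lemma~\ref{lem:rows} to this facet with $N=n-3$. The
descent has degree $n-3$, so by (a) its class modulo $F^N$ comes from row
zero. By (b) it comes from $H^1(\cB/F^N)$. This group consists of the
$p$-integral multiples of the logarithm modulo $(t-1)^N$. Their linear
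coefficients lie in $L_{n-4}\Z_p$, and (c) gives $m\in L_{n-4}\Z_p$.
\end{proof}

\section{Two reductions of the multiplier}\label{sec:upper}

\subsection{Halving by reflection}

Put $J=\psi_{-1}$ and $X^k=\{c\in F^kC(S):Jc=(-1)^kc\}$.

\begin{lemma}[Equivariant fillings]\label{lem:reflection}
The operator $1-(-1)^kJ$ maps $F^kC_r$ onto $X^{k+1}_r$ for $r\le k$.
Moreover, $H_r(X^k)=0$ for $r\le k-2$.
\end{lemma}

\begin{proof}
Call a pair $b$, $c=(1-(-1)^wJ)b$ of weights $w$, $w+1$ the \emph{block}
generated by $b$. We claim that $C_r$ has a basis, adapted to the filtration,
consisting of blocks and of eigenvectors of weight $r$.

On the summand with directions $t_1,\ldots,t_r$, the operator $(-1)^rJ$ is
$f(z)\mapsto z^{-\sum t_i}f(z^{-1})$. After conjugation by a monomial, this is
a tensor product of involutions $f(z)\mapsto z^{-e}f(z^{-1})$ of
$\Z[z^{\pm1}]$, with $e\in\{0,1\}$. Put $s=z-2+z^{-1}$. For $e=0$, use the
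vector $1$ and the blocks generated by $s^i(z-1)$, $i\ge0$. For $e=1$, use the
blocks generated by $s^i$. The tensor product of blocks $(b,c)$ and $(b',c')$
is the sum of the blocks generated by $bb'$ and $cb'$. This proves the claim.
The first assertion follows block by block, since a block spans a free module
over the group ring of $\{1,J\}$.

For the second assertion use downward induction on $r$, starting where
$C_r=0$. A cycle $x\in X^k_r$ equals $dc$ with $c\in F^k$, by
Lemma~\ref{lem:filtered}. Then $(1-(-1)^kJ)c$ is a cycle in $X^{k+1}_{r+1}$,
so it equals $dc'$ with $c'\in X^{k+1}_{r+2}$. Since $r+2\le k$, we can write
$c'=(1-(-1)^kJ)c''$ with $c''\in F^k$. The chain $c-dc''$ lies in $X^k$ and
fills $x$.
\end{proof}

\begin{proposition}[Halving]\label{prop:half}
For even $n\ge4$, we have $R_n\mid L_{n-1}/2$.
\end{proposition}

\begin{proof}
Let $g_0$ be the integer polynomial obtained by truncating $L_{n-1}\log z$
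modulo $(z-1)^n$. Then $(1+J)g_0\in X^n_0$, so $(1+J)g_0=(1+J)g_1$ with
$g_1\in I^{n-1}$. The polynomial $g=g_0-g_1$ satisfies $Jg=-g$. Run the
construction of Proposition~\ref{prop:log} with $N=n-1$. The cycles to be
filled have degree at most $n-3$, so Lemma~\ref{lem:reflection} lets us choose
every filling in $X^{n-1}$.

Thus $Ju_S=-u_S$ and $\rho u_S=L_{n-1}\Delta_S$ for $|S|\ge4$. A cube fixed
by $J$ up to sign is centered at the origin, hence degenerate. The
nondegenerate part of $u_S$ is therefore $(1-J)u'_S$ for an integral chain
$u'_S$. By (Q4), $\rho u'_S=\frac12L_{n-1}\Delta_S$. Apply (Q3) inductively.
\end{proof}

\subsection{One more input at an odd prime power}

Let $p$ be odd, $q=p^a$ with $a\ge2$, and $n=q+3$. Put $l=q/p$ and $w=q-l$,
and work over $\Z_{(p)}$. Let $\cK\subseteq\Lambda^qW(V)$ consist of the
classes of cycles with zero coning image. By (Q1), it contains the class of
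every cycle in a linear hyperplane. It contains $p\Lambda^qW(V)$, because
$\rho(\psi_p-p)=0$ and $\psi_p-p$ acts on homology by $p^q-p$.

By Lemma~\ref{lem:filtered}, for any label set $A$ the complex
$\Tot_A(\gr^jC/p)$ has no homology below degree $j$, and
\begin{equation}\label{eq:lowest}
 H_j\Tot_A(\gr^jC/p)=\Lambda^jW(A)\Big/
 \Bigl(p\Lambda^jW(A)+\sum_{v\in A}\Lambda^jW(A\setminus v)\Bigr).
\end{equation}
Let $\lambda$ denote the row-zero cycle modulo $p$ with components
$(y_j-y_i)^l$ on pairs.

\begin{lemma}[Removable products]\label{lem:products}
Let $V=A\sqcup B$ with $|A|=l+1$. Choose $b\in B$ and put $A'=A\cup\{b\}$. If
$\eta\in\Lambda^lW(A')$ represents the class of $\lambda$ on $A'$, then
$\eta\wedge\Lambda^wW(B)\subseteq\cK$.
\end{lemma}

\begin{proof}
Different choices of $\eta$ change the products by multiples of $p$ and by
hyperplane classes, so one choice suffices. Put
\[
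 \Psi=\sum_kc_k\psi_k=\bigl(\psi_{1+p}-(1+p)\bigr)-c(\psi_p-p),
 \qquad c=\frac{(1+p)^{w+1}-(1+p)}{p^{w+1}-p}.
\]
Then $\rho\Psi=0$ and $\sum c_kk^{w+1}=0$. Since $p\mid w$, we have $p\mid c$,
so $\sum c_kk^q$ has valuation one. Put $\Psi'=\sum c_kk^w\psi_k$.

Let $u$ be the descent on $A'$ obtained from the truncation $g$ of
$(l/p)\log z$ modulo $(z-1)^l$. The operator $\Psi'$ kills $\log z$, and
therefore
\[
 \Psi'g\equiv-\tfrac1p\Bigl(\sum c_kk^q\Bigr)(z-1)^l\pmod{(z-1)^{l+1}}.
\]
The other components of $u$ lie in $F^l$, and $\Psi'$ vanishes on
$\gr^lC/p$. Hence $\Psi'u$ lies in $F^l$ and reduces to a unit times
$\lambda$. By Lemma~\ref{lem:filtered}, it is homologous in $F^l$ to a cycle
$\eta'\in C_l(A')$ whose class is a unit times a choice of $\eta$.

Let $\zeta\in C_w(B)$ be a cycle. Since $\psi_k\zeta$ is homologous to
$k^w\zeta$, there is a chain $Y$ in $\Tot_{A'}(F^1C)\otimes C(B)$ with
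\[
 DY=\Psi(u\otimes\zeta)-\eta'\otimes\zeta.
\]
Multiply the tensor factors together. The component $Y_S$ vanishes for
$|S|\le1$. Otherwise it has degree $w+|S|-1$ and lies in $\Gamma_S+\Gamma_B$,
which has rank $w+|S|$. For $S\ne A'$ its boundary is a signed sum of
$\Psi(u_S\zeta)$ and the $Y_{S\setminus v}$. Induction with (Q1) gives
$\rho Y_S=0$ for all such $S$. The equation at $A'$ now shows that the cycle
$\eta'\zeta\pm dY_{A'}$ has zero coning image.
\end{proof}

\begin{lemma}[Lazard's class is removable]\label{lem:lazard}
The image of the homology of row zero in $H_q\Tot_V(\gr^qC/p)$ lies in the
span of the products of Lemma~\ref{lem:products}.
\end{lemma}

\begin{proof}
Let $\widetilde C(S)=\F_p[y_v:v\in S]\otimes\Lambda\F_p^{T_S}$, with
$d[r_{ij}]=y_j-y_i$. The group $\Ga$ acts by $y_v\mapsto y_v+t$. As in
Lemma~\ref{lem:rows}(b), its derived invariants for $S\ne\varnothing$ are
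$\gr C(S)/p$. Put $Y(A)=\Tot_A\widetilde C$, and let $Y^\circ(A)$ be the
subcomplex on nonempty sets. The quotient is a line $\F_p1_\varnothing$ in
degree $|A|$. Multiplication gives associative, graded commutative products
$Y(A)\otimes Y(B)\to Y(A\sqcup B)$.

Suppose $|A|=l+1$. On $A$, the cycle $\lambda$ has degree $l-1$ and weight
$l$, so $\lambda=D\theta'$ with $\theta'\in\Tot_A(\gr^lC/p)$. It is also the
boundary of the family $(y_v^l)_{v\in A}$. Hence $\theta=(y_v^l)_v-\theta'$ is
a cycle of degree $l$. Translation by $t$ sends it to $\theta+t^l\mathbf 1$,
where $\mathbf 1=D1_\varnothing$. Let $\Theta_A\subseteq Y(A)$ be spanned by
$1_\varnothing$, $\mathbf 1$ and $\theta$. It is quasi-isomorphic to a trivial
module of degree and weight $l$. The kernel of
$\Theta_A\to\F_p1_\varnothing$ is the module
$\mathcal V=\langle\mathbf 1,\theta\rangle$.

Since $(p-1)(l+1)<n$, we can choose disjoint sets $A_1,\ldots,A_{p-1}$ of size
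$l+1$. For $Q\subseteq\{1,\ldots,p-1\}$ put
\[
 Y_Q=\bigotimes_{i\in Q}\Theta_{A_i}\otimes
 Y\Bigl(V\setminus\bigcup_{i\in Q}A_i\Bigr).
\]
Define $Y^\circ_Q$ by using $Y^\circ$ in the last factor. The multiplications
$Y_Q\to Y_{Q\setminus i}$ form a commutative cube with subcube $Y^\circ_Q$. Up
to a shift, the quotient cube is the tensor product of the maps
$\Theta_{A_i}\to\F_p1_\varnothing$. Its total complex is thus quasi-isomorphic
to $\mathcal V^{\otimes(p-1)}[n]$, and its term $Q=\varnothing$ corresponds to
the line spanned by $\mathbf 1^{\otimes(p-1)}$.

Take derived invariants, in weight $q$. By the proof of
Lemma~\ref{lem:rows}(b), the image of row zero is the image of the connecting
map $H^2(\Ga,\F_p)\to H_q(Y^\circ_\varnothing)$. By \eqref{eq:Ga}, the source
is spanned by $\Phi(t^l,t'^{\,l})$. The symmetric tensors in
$\mathcal V^{\otimes(p-1)}$ form the module of polynomials in $\theta$ of
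degree less than $p$. There this cocycle is the coboundary of
$t\mapsto\Phi(\theta,t^l)$, by the cocycle identity for $\Phi$. By naturality,
the image of row zero vanishes in the total complex of the cube $Y^\circ_Q$.

In weight $q$, the derived invariants of each $Y^\circ_Q$ have no homology
below degree $q$, and they enter the total complex with shift $|Q|$. So the
image of row zero lies in the sum of the images of the $H_q(Y^\circ_{\{i\}})$.
Put $A=A_i$ and $B=V\setminus A$. By \eqref{eq:lowest}, the $i$th image is
spanned by the invariant cycles $(\theta-y_b^l\mathbf 1)\zeta$, where $\zeta$
represents an element of $\Lambda^wW(B)$. Regard the first factor as a cycle of
$\Tot_{A'}(\gr^lC/p)$ on the sets containing $b$. It then equals
$\pm(\lambda-D\theta')$, computed on $A'$. Within the sets containing $b$ it is
homologous to a cycle concentrated at $A'$, which is a choice of $\pm\eta$.
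\end{proof}

\begin{proposition}[Delayed prime power]\label{prop:delay}
If $p$ is odd and $a\ge2$, then $p^a\nmid R_{p^a+3}$.
\end{proposition}

\begin{proof}
The truncation of $l\log z$ modulo $(z-1)^q$ is $p$-integral. It gives a
descent of length $n-1$. The cycle $x=(\delta u)_V$ satisfies
$\rho x=l\,d\Delta_V$. In $\Tot_VF^qC$, the components $u_S$ with $|S|\ge3$
form a homology between $x$ and a cycle in row zero. The two lemmas give
$[x]\in\cK$. After subtracting a cycle with zero coning image, we can fill $x$.
By (Q1) the filling has coning image $l\Delta_V$. Clear its denominators, which
are prime to $p$, and use (Q3) with $R_{n-1}\mid L_{q-1}$.
\end{proof}

\section{Obstructions from squaring and lattice points}\label{sec:direct}

\subsection{The necessary primes}

Let $\mathcal P$ be the graded ring of continuous functions on $\R^n$ that
are given by an integer polynomial $f_w$ on each chamber
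$x_{w_1}\ge\cdots\ge x_{w_n}$. We use the localization sum of \cite{brion97},
\[
 \int f=\sum_{w\in S_n}
 \frac{f_w}{(x_{w_1}-x_{w_2})\cdots(x_{w_{n-1}}-x_{w_n})}.
\]
The poles cancel between adjacent chambers, so $\int f\in\Z[x]$. The map is
$\Z[x]$-linear and lowers degrees by $n-1$. In particular, it vanishes in
degrees below $n-1$. By induction and partial fractions, the reciprocal
denominators with $w_1=i$ sum to $\prod_{j\ne i}(x_i-x_j)^{-1}$. Hence
$\int M_n^k$ is the complete homogeneous symmetric polynomial of degree
$k-n+1$.

Equal coordinates have equal squares. Therefore
$f^\sharp_w=f_w(x_1^2,\ldots,x_n^2)$ defines a ring endomorphism of
$\mathcal P$, and
\begin{equation}\label{eq:square}
 M_n^\sharp=M_n^2,\qquad
 \sigma(x_j-x_k)^\sharp=(x_j+x_k)\,\sigma(x_j-x_k).
\end{equation}
Thus squaring multiplies a comparison only by a global polynomial, which can
be taken outside $\int$.

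\begin{proposition}[Prime obstruction]\label{prop:prime}
Every prime $p$ divides $R_{p+3}$.
\end{proposition}

\begin{proof}
Take $n=p+3$ and a representation \eqref{eq:gates}. Fix a chamber. For a linear
form $g=\sum_kc_k(x_{w_k}-x_{w_{k+1}})$, let $g^+$ be obtained by replacing
each $c_k$ by $\sigma(c_k)$. For $g=(h_i)_w$, the number $c_k$ is the value of
$h_i$ at the indicator vector of $\{w_1,\ldots,w_k\}$. These forms therefore
glue to an element $h_i^+\in\mathcal P$ of degree one.

Modulo $p$, the expression $G(g)=g^+g^{p-1}$ satisfies
\[
 G(kg)=kG(g)\quad(k\ge0),\qquad G(g)-G(-g)=g^p.
\]
It equals $g^p$ if $g\ge0$ on the chamber, and zero if $g\le0$ there. The
function $\sigma(g)$ obeys the same rules, with $g$ in place of $g^p$. They
reduce $\sum a_i\sigma(h_i)$ on the chamber to a linear form and a combination
of hinges along distinct hyperplanes meeting its interior. The sum is linear
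there, so all the hinge coefficients vanish. Apply the same reduction to $G$.
Since $g\mapsto g^p$ is additive modulo $p$, we obtain
\[
 mM_n^p\equiv a_0x_1^p+\sum_ia_i\,h_i^+h_i^{p-1}\pmod{p\mathcal P}.
\]

Now apply $\sharp$ and $\int$. By \eqref{eq:square}, $h_i^\sharp$ is a
$\Z[x]$-combination of elements of degree one, while $(h_i^+)^\sharp$ has
degree two. The right side becomes a $\Z[x]$-combination of elements of degree
at most $p+1<n-1$, so its integral vanishes. The left side gives $m$ times the
complete symmetric polynomial of degree $p-2$. Thus $p\mid m$.
\end{proof}

\subsection{Powers of two}

The lattice-point count extends to a function $\chi$ on integer combinations
of support functions of lattice polytopes, namely the Euler characteristic of
the associated toric line bundle. It is integer-valued, polynomial on finitely
generated subgroups, and unchanged by adding integer linear forms. By the
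vertex formula, $\sum c_i\chi(F_i)=0$ whenever $\sum c_ie^{F_i}=0$ pointwise.
See \cite{brion88,kp}.

\begin{proposition}[Two-adic obstruction]\label{prop:two}
We have $v_2(R_n)\ge\lfloor\log_2(n-1)\rfloor-1$.
\end{proposition}

\begin{proof}
For $t=x_j-x_k$, the identity $(e^{\sigma(t)}-1)(e^{\sigma(t)}-e^t)=0$ shows
that $\chi(F+b\sigma(t))$ is affine in $b$. An integer-valued polynomial that
is affine in each variable has integer coefficients. So for $h=h_i$ in
\eqref{eq:gates}, the polynomial $P(j)=\chi(\sigma(h)+jh)-\chi(jh)$ lies in
$\Z[j]$. The identity
\[
 e^{k\sigma(h)}-1=(e^{\sigma(h)}-1)\sum_{j=0}^{k-1}e^{jh}
 \qquad\text{gives}\qquad
 \chi(k\sigma(h))=1+\sum_{j=0}^{k-1}P(j).
\]
The coefficient of $k$ is an integer combination of Bernoulli numbers. By the
von Staudt--Clausen theorem, its two-adic valuation is at least $-1$.

The coefficient of $k$ in $\chi(kF)$ is additive in $F$. For $F=M_n$ we have
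$\chi(kF)=\binom{k+n-1}{n-1}$, so the coefficient is $\sum_{j<n}1/j$. This has
valuation $-\lfloor\log_2(n-1)\rfloor$, and \eqref{eq:gates} gives the bound.
\end{proof}

\section{The obstruction at odd prime powers}\label{sec:powers}

Throughout this section, $p$ is odd, $q=p^a$ with $a\ge1$, and $n=q+4$. A bar
denotes the quotient by $F^{q+1}$. An arbitrary network need not give a
descent. Its boundaries can lie in any flat, and they can cancel only after
dilation. We show that $\kappa$ remains divisible by $q$ when both effects
are allowed.

\subsection{Dilations and the complex of flats}

Let $\cR$ be the monoid ring over $\Z_p$ of the dilations $\psi_k$,
$0\ne k\in\Z_{(p)}$. Let $\fa$ be generated by the $\psi_k-k$, so that
$\cR/\fa=\Z_p$. On a complex truncated in weight, the action of units is given
by binomial series and extends to $\Z_p^\times$. Thus $\cR$ acts through
$\widehat\cR=\Z_p[[\Z_p^\times]][\psi_p]$.

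Let $e\in\widehat\cR$ be the idempotent on whose image each $(p-1)$st root of
unity $k$ acts by $k$. It selects the weights congruent to one modulo $p-1$. In
$e\widehat\cR\cong\Z_p[[X]][\psi_p]$, the kernel of the map to $\Z_p$ is
generated by the regular sequence $\psi_{1+p}-(1+p)$, $\psi_p-p$. Hence
$K(X)=X\otimes^{\mathbf L}_{\widehat\cR}\Z_p$ is the Koszul complex of these two
operators on $eX$. For bounded complexes that are finite free over $\Z_p$, put
\[
 \sH^i(X)=H^i\operatorname{Hom}(K(X),\Z_p).
\]
Say that $X$ is \emph{bounded by $h$} if $eX/p$ has no homology above degree
$h$. The Koszul complex has length two, so Nakayama's lemma gives
\begin{equation}\label{eq:cd}
 X\text{ bounded by }h\quad\Longrightarrow\quad\sH^i(X)=0\quad(i>h+2).
\end{equation}
If every $\psi_k$ acts on $X$ by $k^q$, the two operators are scalars that
generate $p\Z_p$. For such $X$ there is a natural splitting
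\begin{equation}\label{eq:pure}
 \sH^{n-2}(X)=H^{q+1}(X;\F_p)\oplus H^q(X;\F_p).
\end{equation}

Put $\cT(B)=\Tot_B\cO$. For a flat $E$, let $\cT(E)$ be the tensor product of
the $\cT(B)$ over the blocks of its partition, with the total weight
filtration. Multiplication makes this a functor of $E$. For any functor $X$ on
flats, put
\[
 \cD X=\bigoplus_{E_0\supsetneq E_1\supsetneq\cdots\supsetneq E_k}X(E_k)[k],
 \qquad E_0=\Gamma_V\otimes\Q.
\]
The differential combines $d$ with the alternating sum of the deletions of
$E_1,\ldots,E_k$. The term $k=0$ of $\cD\cT$ is the subcomplex $\cT(V)$. For a
proper flat, each graded summand of $\cT(E)/F^2$ has an acyclic tensor factor
of weight zero. Hence $\cT(V)/F^2\to\cD\cT/F^2$ is a quasi-isomorphism, and
$\kappa$ defines an element of $\sH^{n-2}(\cD\overline\cT)$.

\subsection{Divisibility of the bottom coefficient}

\begin{lemma}[Truncated cobar complex]\label{lem:cobar}
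The only cohomology of $\overline\cB$ is $H^1=\Z_p\cdot q\log t$.
\end{lemma}

\begin{proof}
We already know $H^1$, so it suffices to show that the cohomology modulo $p$ is
one-dimensional. Let $\ell$ be the logarithm truncated modulo $(t-1)^p$. Its
coboundary has leading term $\Phi$. Modulo $p$, the cochain $a_i=\ell^{p^i}$ and
its coboundary $b_{i+1}$ therefore have leading terms representing $\alpha_i$
and $\beta_{i+1}$. Let $N_i$ be the complex with basis $b_{i+1}^k$,
$a_ib_{i+1}^k$, $k\ge0$, and differential $a_ib_{i+1}^k\mapsto b_{i+1}^{k+1}$.
By \eqref{eq:Ga}, ordered cup products give a map
$\bigotimes_{i\ge0}N_i\to\F_p\oplus\cB/p$ that is a quasi-isomorphism on each
graded piece.

If $N_i$ is truncated to weights at most a multiple of $p^{i+1}$, its
cohomology is spanned by $1$. For $i<a$, both $q$ and all weights in the later
factors are such multiples. Filtering by the degree in the later factors, we
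can thus remove $N_0,\ldots,N_{a-1}$ in turn from the truncated product. Only
$1$ and $\ell^{q}$ remain.
\end{proof}

\begin{lemma}[Degree bounds]\label{lem:bounds}
Let $B\ne\varnothing$. The complex $\gr^0\cT(B)$ is acyclic. For $j\ge1$:
\begin{enumerate}
\item[(a)] if $Y$ is a functor from nonempty subsets of $B$ to $\F_p$-vector
spaces, then $\Tot_B(Y\otimes\gr^j\cO)$ has no homology above degree $|B|-2$;
\item[(b)] if $j<|B|-2$ and $j\not\equiv1\pmod{p-1}$, then $\gr^j\cT(B)/p$ has
no homology above degree $|B|-3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Weight zero is constant. In (a), only sets with $|S|\ge2$ contribute, and the
top degree is $|B|-1$. Consider a nonzero cycle of that degree and a minimal
set $S$ in its support. Its component at $S$ is killed by $d$. This is
impossible, since $d$ is split injective on $\Omega_{|S|-1}(S)$. For (b), apply
Lemma~\ref{lem:rows}(a),(b) to $B$, and note that $H^1(\Ga,\F_p)$ vanishes in
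weight $j$.
\end{proof}

\begin{lemma}[Divisibility]\label{lem:divisible}
On $H_{n-2}K(\cD\overline\cT)$, the functional $\kappa$ takes values in $q\Z_p$.
\end{lemma}

\begin{proof}
Let $\cT_0$ be row zero of $\overline\cT(V)$. By Lemmas~\ref{lem:rows}
and~\ref{lem:cobar}, the restriction of $\kappa$ to $\cT_0$ is $q\phi_0$ for
some $\phi_0\in\sH^{n-2}(\cT_0)$. We extend $\phi_0$ in three steps.

\emph{Positive rows.} The quotient $G=\overline\cT(V)/\cT_0$ is bounded by
$q=n-4$, as are its graded pieces. By \eqref{eq:cd}, $\sH^{n-1}(G)=0$, so
$\phi_0$ extends to a class $\phi$ on $\overline\cT(V)$. Let $\phi''$ be the
second component, in \eqref{eq:pure}, of its restriction to the subcomplex
$\gr^q\cT(V)$. Row zero of this subcomplex has no homology modulo $p$ in degree
$q$. Indeed, that group is the weight-$q$ part of $H^3(\Ga,\F_p)$, and no
monomial $\alpha_i\alpha_j\alpha_k$ or $\alpha_i\beta_j$ in \eqref{eq:Ga} has
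weight $q$. Hence $\phi''$ comes from $\gr^qG$. Since
$\sH^{n-1}(G/\gr^qG)=0$, it comes from $\sH^{n-2}(G)$. Subtracting this class,
we may assume that $\phi''=0$.

\emph{Two blocks.} Let $V=A\sqcup B$ with both parts nonempty. We claim that
$\phi$ pulls back to zero on $P=\overline{\cT(A)\otimes\cT(B)}$. Let $e_A,e_B$
denote $e$ acting on the separate factors. On $ee_BP$ the roots of unity act
trivially in the first factor. Since $p$ is odd, $ee_BP$ is a direct summand of
$(1-e_A)P$. By symmetry it suffices to treat $P'=(1-e_B)P$.

Put $w=\max(1,|B|-2)$, and let $P''\subseteq P'$ be the part whose second
factor lies in $F^w$. By Lemma~\ref{lem:bounds}, $P'/P''$ is bounded by
$(|A|-2)+(|B|-3)=n-5$. Thus $\sH^{n-2}(P')\to\sH^{n-2}(P'')$ is injective. The
multiplication $P''\to\overline\cT(V)$ factors through
\[
 X=\overline{\Tot_V\bigl(S\mapsto\cO(S)\otimes F^w\cO(S\cap B)\bigr)}.
\]
Consider the graded summand of $X$ with weights $i$ and $j\ge w$ in the two
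factors. For fixed nonempty $S'=S\cap B$, every row of $\gr^i\cO(S)$ is induced
as a functor of $S\cap A$. This includes row zero, because a base label can be
chosen in $S'$. Totalizing a row over $A$ therefore gives a resolution of its
zeroth homology, which is a functor of $S'$. The rows are numbered at most $i$.
By Lemma~\ref{lem:bounds}(a), the summand is bounded by $i+|B|-2\le i+j$.

It follows that $X/\gr^qX$ is bounded by $q-1=n-5$ and $\gr^qX$ by $q$. By
\eqref{eq:cd} and \eqref{eq:pure}, $\sH^{n-2}(X)$ injects into
$H^q(\gr^qX;\F_p)$. There $\phi$ becomes the pullback of $\phi''=0$. This
proves the claim.

\emph{All flats.} Filter $\cD\overline\cT$ by the number $b$ of blocks of the
last flat in a chain. The stage $b\le2$ is the mapping cone of
$\bigoplus P\to\overline\cT(V)$, so $\phi$ extends to it. For a flat with $b$
blocks, $\overline\cT(E)$ is bounded by $n-2b$, and a chain ending there has
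$k\le b-1$. Each later quotient is therefore bounded by $n-b-1\le n-4$. By
\eqref{eq:cd}, $\phi$ extends to all of $\cD\overline\cT$.

The class $\kappa-q\phi$ comes from $\cD\overline\cT/\cT_0$. This complex is
acyclic in weight one. In every other weight $j$, its Koszul homology is killed
by $p^j-p$. So $\kappa-q\phi$ is torsion, and it evaluates to zero on homology.
\end{proof}

\subsection{The class of a network}

\begin{lemma}[From chains to cycles of flats]\label{lem:cycle}
If $m\ne0$ and $\rho u=m\Delta_V$ with $u\in C_{n-2}(V)$, then $\kappa$ takes
the value $\pm m$ on $H_{n-2}K(\cD\overline\cT)$.
\end{lemma}

\begin{proof}
\emph{Iterated faces.} Discard the degenerate cubes of $u$. The faces of a
nondegenerate cube are nondegenerate. Let $E_\bullet=(E_0,\ldots,E_k)$ be a chain
of nonzero rational subspaces, each a hyperplane in the preceding one. Put
$u_{E_0}=u$, and let $u_{E_\bullet}$ be the part of $du_{E_0,\ldots,E_{k-1}}$
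with span $E_k$. If $\dim E_k\ge2$, then (Q1) identifies $\rho u_{E_\bullet}$
with the corresponding iterated facet of $m\Delta_V$. It is $\pm m\Delta_S$ for
a chain of coordinate flats ending at $\Gamma_S\otimes\Q$, and zero otherwise.
By \eqref{eq:degree-one}, it is also zero if $E_k$ is a line containing no root.

\emph{A complex with no higher torsion groups.} For a rational subspace
$E\ne0$, take the $\cR$-span of the images under $\nu$ of the nondegenerate
cubes with span $E$. Let $\cZ[E]$ be its $\Z_p$-saturation in
$\Omega(V)\otimes\cO_0(V)$. It is graded by the direction flat $U$, a hyperplane
in $E$, and by the height over $U$. Heights are measured by a generator of the
quotient lattice and are nonzero elements of $\Z_{(p)}$. Units permute the
heights freely, so $\cZ[E]$ is obtained by extension of scalars from the
$\Z_p[\psi_p]$-module of heights $1,p,p^2,\ldots$. On this module $\psi_p-p$ is
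injective, as the term of largest height shows. Consequently
\begin{equation}\label{eq:tor}
 \cZ[E]\otimes^{\mathbf L}_{\cR}\Z_p=\cZ[E]/\fa\cZ[E].
\end{equation}
For a flat $E$, put $\cZ(E)=\bigoplus_{E'\subseteq E}\cZ[E']$. This is a
complex. The product of the $\cO(B)$ over the blocks of $E$ is saturated and
contains the images of all cubes in $E$. We thus have natural maps
$\cZ(E)\to\bigotimes_B\cO(B)\subseteq\cT(E)$.

\emph{Subspaces that are not flats.} We claim that
$\nu u_{E_\bullet}\in\fa\cZ[E]$ if $E=E_k$ is not a flat. All its cubes then
have the same direction flat $U$. Write
$\nu u_{E_\bullet}=\sum_\gamma f_\gamma z^\gamma$ with $f_\gamma\in\Omega[U]$.
Let $L\subseteq E$ be a line outside $U$; it contains no root. For a complete
flag of flats $U\supset U_1\supset\cdots\supset0$, extend $E_\bullet$ by the
spaces $U_i+L$. This selects the part on $L$ of the iterated boundary along the
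flag, and its coning image is zero. These iterated boundaries jointly detect
$\Omega[U]$, by the injectivity of $d$ on each nonzero flat. Hence
\[
 \sum_{\gamma\in L}\operatorname{height}(\gamma)\,f_\gamma=0
 \qquad\text{for every such }L.
\]
Elements of $\fa\cZ[E]$ satisfy the same equations. Modulo unit dilations we may
assume that all heights are powers of $p$. The equations make the part of least
height divisible by $p$, say $pf$, and $f\in\cZ[E]$ by saturation. Replace it by
$\psi_pf$. Repeat until only the largest height remains. The equations then force
the remainder to vanish, proving the claim.

\emph{The cycle.} Let $\xi\in\cD\cZ$ have components $\pm\nu u_{E_\bullet}$ on
the chains that consist of flats, with the usual signs of a total complex. It
has degree $n-2$. If all subspaces were allowed, the deletions of a last term
would cancel $d$, and the deletions of a middle term would cancel by $d^2=0$. By
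the claim, the omitted terms lie in $\fa\cZ$. So $\xi$ is a cycle modulo $\fa$.
By \eqref{eq:tor} it defines a class in
$H_{n-2}(\cD\cZ\otimes^{\mathbf L}_\cR\Z_p)$, and hence one in
$H_{n-2}K(\cD\overline\cT)$.

\emph{Its coefficient.} Constants split off from $\cO/F^2$, and $\fa$ kills
weight one. So $\kappa(\xi)$ is determined by the image of $\xi$ in weight one,
which is a cycle in $\cD(\gr^1C)$. Its components are $\rho u_{E_\bullet}$ on
chains ending in root lines and $\epsilon u_{E_\bullet}$ on chains ending in
planes. On a root line, $d:\gr^1C_1\to\gr^1C_0$ is an isomorphism. Subtracting a
boundary therefore removes the first components and changes the second to
\[
 \epsilon u_{E_\bullet}-\rho du_{E_\bullet}=-d\rho u_{E_\bullet}.
\]
This is $\pm m\tau_S$ on coordinate chains ending at a triple $S$, and zero
elsewhere.

Let $\cD'$ be formed like $\cD$ from chains of subsets of $V$. It is the
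barycentric model of $\Tot_V$. Our cycle is $m$ times a primitive cycle in the
top degree of $\cD'(W[1])$. It remains to check that
\[
 \cD'(W[1])\to\cD'(\gr^1\cO)\to\cD'(\gr^1\cT)\to\cD(\gr^1\cT)
\]
are quasi-isomorphisms, where in the third term $\cT$ is evaluated on the flats
$\Gamma_S\otimes\Q$. The first is Lemma~\ref{lem:rows}(c). The cokernel of the
second is filtered by the functors $S\mapsto\gr^1\cO(S\cap S')$ with $S'\ne V$.
Each ignores a label, so its totalization is acyclic. Both sides of the third
reduce to $\gr^1\cT(V)$. Thus $\kappa(\xi)=\pm m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For even $n$, Propositions~\ref{prop:half} and~\ref{prop:two} give the exponent
of two. For odd $n$, use in addition $R_n\mid R_{n+1}$ and
$\lfloor\log_2n\rfloor=\lfloor\log_2(n-1)\rfloor$.

Let $p$ be odd. Propositions~\ref{prop:log} and~\ref{prop:prime} show that
$p\mid R_n$ exactly when $n\ge p+3$. For $a\ge2$, fact (Q3) and
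Lemmas~\ref{lem:divisible} and~\ref{lem:cycle} give $p^a\mid R_{p^a+4}$, while
Proposition~\ref{prop:delay} gives $p^a\nmid R_{p^a+3}$. Since
$R_{n-1}\mid R_n$, this determines every exponent.
\end{proof}

\section{Discussion}

The factors two and three in the coordinate-facet index of \cite{cheng} are the
first two nontrivial denominators of the logarithm. Pairwise networks improve on
these denominators only slightly: $L_{n-3}/R_n$ divides $2$, except when $n-3$
is a higher power of an odd prime $p$, when it divides $2p$.

The lower bounds at odd primes use the form of the first layer in two ways.
Squaring preserves the comparison hyperplanes, and every root flat splits into
blocks of labels. We make no claim that they hold for a general first layer, and
at six inputs they do not. It would be interesting to know how much is gained by
first-layer neurons that read three inputs. Our constructions are finite, but we
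have not bounded their widths.

\begin{thebibliography}{99}
\bibitem{ahm} G. Averkov, C. Hojny, and M. Merkert, \emph{On the expressiveness
of rational ReLU neural networks with bounded depth}, ICLR, 2025.
\bibitem{brion88} M. Brion, \emph{Points entiers dans les poly\`edres convexes},
Ann. Sci. \'Ecole Norm. Sup., 21 (1988), pp.~653--663.
\bibitem{brion97} M. Brion, \emph{The structure of the polytope algebra}, Tohoku
Math. J., 49 (1997), pp.~1--32.
\bibitem{brunck} F. Brunck, C. Hertrich, K. Rue\ss, J. Stade, and A. Yehudayoff,
\emph{Two ReLU layers is all you need}, arXiv:2610.28587, 2026.
\bibitem{cheng} P. Cheng, \emph{Integral multipliers and arithmetic obstructions
for two-hidden-layer ReLU maxima}, arXiv:2611.27018, 2026.
\bibitem{ce} T. Church and J. S. Ellenberg, \emph{Homology of FI-modules}, Geom.
Topol., 21 (2017), pp.~2373--2418.
\bibitem{cpsk} E. Cline, B. Parshall, L. Scott, and W. van der Kallen,
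\emph{Rational and generic cohomology}, Invent. Math., 39 (1977), pp.~143--163.
\bibitem{hhl} C. Haase, C. Hertrich, and G. Loho, \emph{Lower bounds on the
depth of integral ReLU neural networks via lattice polytopes}, ICLR, 2023.
\bibitem{ksz} D. Kubrak, G. Shuklin, and A. Zakharov, \emph{Derived binomial
rings I: integral Betti cohomology of log schemes}, arXiv:2308.01110, 2023.
\bibitem{lazard} M. Lazard, \emph{Sur les groupes de Lie formels \`a un
param\`etre}, Bull. Soc. Math. France, 83 (1955), pp.~251--274.
\bibitem{hexagon} D. Myrisiotis, \emph{A hand-checkable proof that two hidden
ReLU layers compute the maximum of six numbers}, arXiv:2610.04256, 2026.
\bibitem{ot} P. Orlik and H. Terao, \emph{Arrangements of Hyperplanes},
Springer, 1992.
\bibitem{kp} A. V. Pukhlikov and A. G. Khovanskii, \emph{Finitely additive
measures of virtual polyhedra}, Algebra i Analiz, 4 (1992), pp.~161--185.
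\bibitem{ruess} K. Rue\ss{} et al., \emph{Shallower ReLU network representations
via exact linear algebra}, arXiv:2607.21651, 2026.
\bibitem{wangbasu} Z. Wang and A. Basu, \emph{Representing MAX functions using
two-hidden-layer ReLU networks}, arXiv:2608.25221, 2026.
\end{thebibliography}
\end{document}
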